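# Moment relaxations of exponential integrals over the cube: Dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxation order at which the semidefinite bounds of Bertsimas, Doan and Lasserre approximate $\int_{[0,1]^n}e^{h}$ to a fixed relative error, where $h$ is a polynomial with bounded degree and bounded coefficient weight per variable. For Gaussian integrals whose nonzero couplings are bounded away from zero, this order is proportional to the cutwidth of the numbering of the variables, up to an additive $O(\log n)$. It can be linear in $n$ for every numbering. We also determine how much further integration by parts can gain. If all such identities are imposed on all $3^n$ faces, the worst-case order for polynomials of degree at most nine is $\Theta(\log n)$ when the bound on the weight is small, and remains $\Theta(n)$ when it is large.

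*Keywords:* Moment relaxation; Gaussian integrals; Integration by parts; Cutwidth; Semidefinite programming

## 1. Introduction

Probabilities of boxes under normal laws, and partition functions of continuous spin systems, are integrals of exponentials of polynomials. Bertsimas et al. [3] bound such integrals by integrating by parts in one variable at a time and requiring the resulting moment sequences to be positive semidefinite. They prove that the bounds converge. In their experiments with two and three variables, relaxation orders up to five suffice. Since the relaxation of order $r$ has matrices of size $\binom{n+r}{r}$, its cost in $n$ variables depends on how fast $r$ must grow with $n$.

Related identities, known as Stokes constraints, are used by Lasserre [12] and Tacchi et al. [15] for measures of semialgebraic sets. Schlosser et al. [13] give rates for volume relaxations as $r\to\infty$ in fixed dimension. For discrete spins, Cho and Sun [5] prove convergence of similar hierarchies. Fawzi and Fawzi [7] show that, under mixing assumptions, linear programs of quasi-polynomial size approximate local expectations on grids of fixed dimension. Gamarnik and Smedira [8] and Barvinok [2] approximate weakly coupled integrals in quasi-polynomial time by other methods. We know of no earlier lower bound, in terms of $n$, on the order required by the relaxations of [3] or by their strengthenings through integration by parts.

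### 1.1. Contributions and paper outline

We work on the unit cube and assume that $h$ has bounded degree and bounded coefficient weight per variable.

(1) In Section 2, we describe the relaxation of [3] and two stronger ones. We also define the width $W$, a weighted cutwidth of the numbering of the variables.

(2) In Section 3, we prove that order $O(1+W)+\log_2(n/\varepsilon)$ gives relative accuracy $\varepsilon$. For weak couplings, adding the Stokes constraints of [12] removes the dependence on $W$.

(3) In Section 4, we prove that order $\Omega(W)$ is necessary for *every* quadratic $h$ whose nonzero couplings are bounded away from zero. Below this order both bounds are wrong by a factor $e^{\Omega(W)}$, even if the moments must come from actual measures.

(4) In Section 5, we prove lower bounds for the semidefinite relaxation containing every integration-by-parts identity on every face. The examples have degree nine and match both upper bounds of Section 3 in the worst case.

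(5) In Section 6, we apply the results to normal probabilities and summarize the worst-case orders.

## 2. Moment framework

### 2.1. Integral formulation

Let $h\in\mathbb R[x_1,\dots,x_n]$ have degree at most $d$, where $d\ge2$, and let

$$\rho=\int_\Omega e^{h(x)}\,dx,\qquad \Omega=[0,1]^n.$$

For a polynomial or power series $f=\sum_\alpha f_\alpha x^\alpha$, put $\|f\|=\sum_\alpha|f_\alpha|$. Let $u_i$ be the sum of the terms of $h$ that contain $x_i$. We use three parameters.

- The *weight* $\lambda(h)$ is $\max_i\|u_i\|$.
- The *coupling* $\gamma(h)$ is the same maximum after the pure powers of $x_i$ are removed from $u_i$.
- The *width* $W=W(h)$ is the maximum over $k$ of $\sum|h_\alpha|$, the sum being over monomials that contain both a variable of index at most $k$ and a variable of index greater than $k$.

Thus $\gamma(h)\le\lambda(h)$ and $W\le n\gamma(h)$. Only $W$ depends on the numbering of the variables.

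A face $F$ of $\Omega$ is obtained by fixing some coordinates at $0$ or $1$. The other coordinates are *free*. Let $\mu_F$ be the measure on $F$ with density $e^h$, which is a point mass if $F$ is a vertex. If $i$ is free, let $F^{i,0}$ and $F^{i,1}$ be the subfaces on which $x_i=0$ and $x_i=1$. Put $D_ip=\partial_ip+p\,\partial_ih$. For every polynomial $p$, the functionals $L_F(p)=\int p\,d\mu_F$ satisfy

$$L_F(D_ip)=L_{F^{i,1}}(p)-L_{F^{i,0}}(p).\tag{1}$$

Here and below, the argument of $L_F$ is first restricted to $F$.

### 2.2. Moment relaxations

At order $r\ge1$, the unknowns are linear functionals $L_F$ on the polynomials of degree at most $2r$ in the free variables of $F$. At a vertex $v$ we prescribe $L_v(1)=e^{h(v)}$. The moment and localizing constraints are

$$L_F(q^2)\ge0\quad(\deg q\le r),\qquad L_F\big(x_i(1-x_i)q^2\big)\ge0\quad(\deg q\le r-1).\tag{2}$$

A face has *level* $k$ if its free coordinates are exactly $1,\dots,k$. Let $F_k$ be the face of level $k$ whose fixed coordinates all equal $1$, and write $L_k=L_{F_k}$. Each relaxation below imposes (2) and some of the identities (1) with $\deg p\le 2r-d+1$.

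- $\mathcal P_r$ uses $F_0,\dots,F_n$. On $F_k$ it imposes (1) for $i=k$ and $p$ divisible by $x_k$.
- $\mathcal P_r^{+}$ adds, on $F_k$, the identities $L_k(D_ip)=0$ for all $i\le k$ and all $p$ divisible by $x_i(1-x_i)$.
- $\mathcal P_r^{\rm all}$ uses all $3^n$ faces and imposes (1) for all free $i$ and all $p$.

For $n=2$, $\mathcal P_r$ is problem (14) of [3] on the unit square, with $g=1$ and with localizing matrices truncated as in (13) there. For larger $n$ it continues the same recursion. The other faces of level $k$ in that recursion are disconnected from the objective, because $p$ vanishes at $x_k=0$. We do not add the a priori mass bounds used in the convergence proof of [3].

The precise truncation of (1) does not matter for our lower bounds. The solutions we construct satisfy the relevant identities whenever $p$ and $D_ip$ have degree at most $2r$.

Let $Z^l\le\rho\le Z^u$ be the infimum and supremum of $L_\Omega(1)$ over a relaxation. For $0<\varepsilon<1$, call the relaxation *$\varepsilon$-accurate* if $Z^l\ge e^{-\varepsilon}\rho$ and $Z^u\le e^{\varepsilon}\rho$.

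## 3. Convergence

In this section $\lambda(h)\le\lambda$, and $C$ denotes constants that depend only on $d$ and $\lambda$. Let $A$ be the Banach algebra of power series with

$$\|f\|_A=\sum_\alpha 2^{|\alpha|}|f_\alpha|<\infty.$$

Neither $\|\cdot\|$ nor $\|\cdot\|_A$ increases when a variable is given a value in $[0,1]$. We extend each $L_F$ to power series in its free variables by assigning the value zero to monomials of degree above $2r$.

**Lemma 1.** *Let $L$ satisfy (2).*

(i) *$|L(f)|\le\|f\|\,L(1)$ whenever $\|f\|<\infty$.*

(ii) *If $\deg q\le d$, $\|q\|\le W$ and $r\ge d(3W+2)$, then $L(e^q)\ge\frac12e^{-W}L(1)$.*

**Proof.** Since $1-x_i^2=(1-x_i)^2+2x_i(1-x_i)$, induction gives $L(x^{2\alpha})\le L(1)$ for $|\alpha|\le r$. The Cauchy–Schwarz inequality gives $|L(x^\alpha)|\le L(1)$ for $|\alpha|\le2r$, which proves (i).

For (ii) we may assume $L(1)=1$. Let $m=\lfloor r/d\rfloor\ge3W+1$ and $E(t)=\sum_{j\le2m}t^j/j!$. Taylor polynomials of $e^t$ of even degree are positive on $\mathbb R$, so $E$ is convex. The difference between $E$ and its tangent at $t_0=L(q)\in[-W,W]$ is a nonnegative univariate polynomial, hence a sum of squares. Substituting $q$ and using (2) gives $L(E(q))\ge E(t_0)$. Both $\|e^q-E(q)\|$ and $|e^{t_0}-E(t_0)|$ are at most

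$$\sum_{j>2m}W^j/j!\le4^{-m}e^{2W}\le\tfrac14e^{-W}.$$

Hence $L(e^q)\ge e^{t_0}-\frac12e^{-W}\ge\frac12e^{-W}$. $\square$

The next lemma allows power series to be used as test functions.

**Lemma 2.** *Let $r\ge d$ and let $p\in A$ depend on $x_1,\dots,x_k$.*

(i) *If $p$ vanishes at $x_k=0$, every feasible solution of $\mathcal P_r$ satisfies*
$$|L_k(D_kp)-L_{k-1}(p)|\le C2^{-r}\|p\|_A\big(L_k(1)+L_{k-1}(1)\big).$$

(ii) *If $i\le k$ and $p$ vanishes at $x_i=0$ and at $x_i=1$, every feasible solution of $\mathcal P^+_r$ satisfies*
$$|L_k(D_ip)|\le C2^{-r}\|p\|_AL_k(1).$$

**Proof.** Put $N=2r-d+1$ and write $p=p'+p''$, where $p'$ consists of the terms of degree at most $N$. Since $\|\partial_ih\|\le d\lambda$,

$$\|p''\|\le2^{-N}\|p\|_A,\qquad\|D_ip''\|\le(N+d\lambda)2^{-N}\|p\|_A\le C2^{-r}\|p\|_A.$$

For (i), apply (1) to $p'$ and Lemma 1(i) to the remainders.

For (ii), let $g=p'|_{x_i=1}=-p''|_{x_i=1}$. Then $\deg g\le N-1$ and $\|g\|\le2^{-N}\|p\|_A$. The polynomial $p'-x_ig$ is divisible by $x_i(1-x_i)$, so $L_k(D_ip)=L_k(D_i(p''+x_ig))$. Lemma 1(i) applies again. $\square$

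On $F_k$, for $i\le k$, define

$$J_if=e^{-u_i}\int_0^{x_i}fe^{u_i}\,dx_i.$$

Then $J_if$ vanishes at $x_i=0$ and $D_iJ_if=f$. Since $\|u_i\|_A\le2^d\lambda$, we also have $\|J_if\|_A\le C\|f\|_A$.

Width parameters are known to control the cost of variable elimination [6]. Our first theorem is an analogue for the relaxation order.

**Theorem 1.** *There is $C=C(d,\lambda)$ such that $\mathcal P_r$ is $\varepsilon$-accurate whenever $\lambda(h)\le\lambda$ and*
$$r\ge C(1+W)+\log_2(n/\varepsilon).$$

**Proof.** Write a point of $\Omega$ as $(x,y)$ with $x\in[0,1]^k$, and set

$$G_k(x)=\int_{[0,1]^{n-k}}e^{h(x,y)-h(x,\mathbf 1)}\,dy,\qquad S_k=G_k(0).$$

For a feasible solution put $a_k=L_k(G_k)$. Then $a_0=\rho$ and $a_n=L_\Omega(1)$.

The exponent equals $h(0,y)-h(0,\mathbf 1)+q_y(x)$, where $\deg q_y\le d$ and $\|q_y\|\le W$. Thus $G_k/S_k$ is an average of the functions $e^{q_y}$. It follows that $G_k\ge e^{-W}S_k$ on $[0,1]^k$ and, with Lemma 1(ii), that

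$$\|G_k\|_A\le e^{2^dW}S_k,\qquad a_k\ge\tfrac12e^{-W}S_kL_k(1).\tag{3}$$

By Fubini's theorem, $G_{k-1}=(J_kG_k)|_{x_k=1}$. In particular $S_{k-1}\ge e^{-W-\lambda}S_k$. Apply Lemma 2(i) to $p=J_kG_k$, and use (3) at levels $k$ and $k-1$. This gives

$$|a_k-a_{k-1}|\le\delta(a_k+a_{k-1}),\qquad\delta=C2^{-r}e^{(2^d+2)W}.$$

The assumption on $r$ makes $\delta\le\varepsilon/(3n)$. By induction every $a_k$ is positive, and $e^{-3\delta}\le a_k/a_{k-1}\le e^{3\delta}$. Multiplying these inequalities completes the proof. $\square$

For $\mathcal P_r^+$ we use a contraction in a coefficient norm, a classical high-temperature technique (see Israel [11]).

**Theorem 2.** *There is $C=C(d,\lambda)$ such that $\mathcal P^+_r$ is $\varepsilon$-accurate whenever $\lambda(h)\le\lambda$, $\gamma(h)\le2^{-d-1}$ and $r\ge\log_2(n/\varepsilon)+C$.*

**Proof.** Take a feasible solution. Identity (1) with $p=x_k$ reads

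$$L_{k-1}(1)=L_k(1+x_k\partial_kh).\tag{4}$$

Since $L_0(1)>0$, Lemma 1(i) shows that every $L_k(1)$ is positive. Fix $k$, let $\rho_k$ be the mass of $\mu_{F_k}$, and let $\mathbb E_k$ be expectation under $\mu_{F_k}/\rho_k$. Put

$$\Phi=L_k/L_k(1)-\mathbb E_k,\qquad\delta=\sup_\alpha2^{-|\alpha|}|\Phi(x^\alpha)|\le2.$$

We have $\Phi(1)=0$. Given $\alpha\ne0$, choose $i$ with $j=\alpha_i\ge1$. Split $u_i=v(x_i)+w$, where $v$ consists of the pure powers of $x_i$. Let $w_t$ be the restriction of $w$ to $F_k\cap\{x_i=t\}$. For $t\in[0,1]$ we have $\|w_t\|_A\le2^{d-1}\gamma(h)\le\frac14$.

Let $\omega$ be the probability measure on $[0,1]$ proportional to $e^{v(t)}dt$. The conditional expectation of $x_i^j$ given the other variables is

$$M=\frac{\int t^je^{w_t}\,d\omega(t)}{\int e^{w_t}\,d\omega(t)}.$$

In $A$, the numerator has norm at most $e^{1/4}$ and the denominator is within $e^{1/4}-1$ of $1$. Hence $\|M\|_A\le e^{1/4}/(2-e^{1/4})<1.8$.

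Let $g=Mx^\alpha/x_i^j$, so that $\|g\|_A\le0.9\cdot2^{|\alpha|}$. By the definition of $M$, we have $\mathbb E_k(x^\alpha-g)=0$, and $J_i(x^\alpha-g)$ vanishes at $x_i=1$. Lemma 2(ii) gives

$$|\Phi(x^\alpha)|\le|\Phi(g)|+C2^{-r}2^{|\alpha|}\le(0.9\,\delta+C2^{-r})\,2^{|\alpha|}.$$

Taking the supremum yields $\delta\le C2^{-r}$.

The true measures also satisfy (4), and $\|1+x_k\partial_kh\|_A\le C$. Therefore $L_{k-1}(1)/L_k(1)$ is within $C2^{-r}$ of $\rho_{k-1}/\rho_k$. The latter ratio is at least $e^{-\lambda}$. Taking logarithms and summing over $k$ gives $|\log(L_\Omega(1)/\rho)|\le Cn2^{-r}$. $\square$

## 4. A lower bound for Gaussian integrals

In this section $h$ is quadratic, $\lambda(h)\le\lambda$, and every nonzero coefficient of a monomial $x_ix_j$ with $i\ne j$ has absolute value at least $\tau>0$. Concavity is not needed. Call $i$ and $j$ *adjacent* if this coefficient is nonzero. The resulting graph has maximum degree at most $\Delta=\lfloor\lambda/\tau\rfloor$.

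Assume $W>0$, choose $k$ attaining the maximum in its definition, and write points of $\Omega$ as $(x,y)$ with $x\in[0,1]^k$. The recursion constrains the distribution of $x$ only on faces where $y$ is a $0/1$ vector. We construct perturbations that are invisible on those faces but have positive mean when $y$ is integrated.

**Lemma 3.** *There are $c_1,\eta\in(0,1]$, depending only on $\lambda$ and $\tau$, a set $I$ with $|I|\ge c_1W$, and continuous functions $\varphi_i:[0,1]^k\to[-1,1]$ for $i\in I$, with the following properties.*

(i) *If $F$ has level $k$, $S\subseteq I$ and $|\alpha|<|S|$, then $\int x^\alpha\prod_{i\in S}\varphi_i\,d\mu_F=0$.*

(ii) *Under $\mu_\Omega/\rho$, conditionally on a suitable set of coordinates, the $\varphi_i$ are independent and have means at least $\eta$.*

**Proof.** At least $W/\lambda$ indices $i\le k$ have a neighbor $j(i)>k$. Among them choose greedily a set $I$ with pairwise graph distances at least $4$. Then $|I|\ge W/(\lambda(\Delta+1)^3)$.

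For $i\in I$ write $u_i=v_i(x)+x_i\ell_i(y)$, where $\ell_i$ is a linear form. Let $V_i\subset[-\lambda,\lambda]$ be the set of values of $\ell_i$ at $0/1$ vectors, so $|V_i|\le2^\Delta$. Define

$$R_i(s)=\prod_{a\in V_i}(s-a)^2,\qquad\psi(t)=\big(t(1-t)\big)^{2^{\Delta+1}},$$

$$\varphi_i(x)=\kappa\,e^{-v_i(x)}\,\big[R_i(-d/dt)\psi\big](x_i).$$

Choose $\kappa=\kappa(\lambda,\tau)>0$ so that $|\varphi_i|\le1$. The function $\varphi_i$ depends only on $x_i$ and its neighbors. The derivatives of $\psi$ of order less than $\deg R_i$ vanish at $0$ and $1$. Repeated integration by parts therefore gives

$$\int_0^1\varphi_ie^{u_i}\,dx_i=\kappa\,R_i(\ell_i(y))\int_0^1\psi(t)e^{t\ell_i(y)}\,dt.\tag{5}$$

The right-hand side is nonnegative, and it vanishes when $y$ is a $0/1$ vector.

For (i), choose $i\in S$ with $\alpha_i=0$. The only factor of the integrand that depends on $x_i$ is $\varphi_ie^{u_i}$, and its integral is zero by (5).

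For (ii), condition on all coordinates outside the pairs $\{i,j(i)\}$, $i\in I$. These pairs are disjoint and mutually nonadjacent, so they become independent. Each $\varphi_i$ involves no pair but its own. The conditional density of that pair is $e^{u_i+g}/N$, where $g$ does not involve $x_i$, $|g|\le\lambda$ and $N\le e^{2\lambda}$. By (5), the conditional mean of $\varphi_i$ is at least

$$\kappa e^{-4\lambda}\Big(\int_0^1\psi\Big)\int_0^1R_i(\ell_i(y))\,dy_{j(i)}.$$

The slope of $\ell_i$ in $y_{j(i)}$ has absolute value at least $\tau$. So on at least half of $[0,1]$, the distance from $\ell_i(y)$ to $V_i$ is at least $\tau2^{-\Delta-2}$. This bounds the mean below by a positive constant depending only on $\lambda$ and $\tau$. $\square$

We combine these perturbations using the standard construction of limited independence from linear codes (see [1]). For $z\in\{\pm1\}^m$ write $z^S=\prod_{i\in S}z_i$.

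**Lemma 4.** *For $1\le D\le m$ there is a subgroup $H$ of $\{\pm1\}^m$ with $|H|\le2(em/D)^D$ such that $z^S$ has average zero on every coset of $H$ whenever $1\le|S|\le D$.*

**Proof.** There are $N\le(em/D)^D$ such sets $S$. Choose $t$ with $N<2^t\le2N$, and let $H$ be generated by $t$ independent uniform elements. A nontrivial character is trivial on $H$ with probability $2^{-t}$. So for some choice, all $N$ characters are nontrivial on $H$, and they average to zero on its cosets. $\square$

We also use Hoeffding's inequality [10]: a sum of $m$ independent $\pm1$ variables deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2m)}$.

**Theorem 3.** *There is $c=c(\lambda,\tau)>0$ with the following property. Let $h$ be quadratic with $\lambda(h)\le\lambda$, and let its nonzero mixed coefficients have absolute value at least $\tau$. If $1\le r\le cW$, then the bounds from $\mathcal P_r$ satisfy*

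$$Z^l\le e^{-cW}\rho,\qquad Z^u\ge e^{cW}\rho.$$

*This remains true if, for each $j$, we impose (1) in direction $j$ on all faces of level $j$, drop the divisibility condition on $p$, and require every $L_F$ to come from a nonnegative measure on $F$.*

**Proof.** Let $m=|I|$, and take $H$ from Lemma 4 with $D=2r$. Since $D\ge2$ and $D/m\le2c/c_1$, a small enough $c$ ensures

$$2|H|\le(2em/D)^D\le e^{\eta^2m/16}.\tag{6}$$

For $z\in\{\pm1\}^I$ and a coset $K$ of $H$, define

$$f_z(x)=\prod_{i\in I}\big(1+z_i\varphi_i(x)\big),\qquad f_K=\frac1{|H|}\sum_{z\in K}f_z\ \ge0.$$

Use the measure $f_K\mu_F$ on faces of level greater than $k$, and $\mu_F$ on faces of level at most $k$.

We check feasibility. By Lemma 4, $f_K-1$ is a linear combination of products of more than $2r$ distinct functions $\varphi_i$. By Lemma 3(i), on each face of level $k$ the measures $f_K\mu_F$ and $\mu_F$ have the same moments up to degree $2r$. Since $f_K$ does not depend on $y$, the identities in directions $j>k$ hold. Those in directions $j\le k$ involve only true measures.

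Next we compute the objective. Put $\pi(z)=2^{-m}\rho^{-1}\int f_z\,d\mu_\Omega$, so that the solution just constructed has value

$$\rho\,\frac{2^m}{|H|}\,\pi(K).\tag{7}$$

The function $\pi$ is a probability distribution. To sample it, draw a point from $\mu_\Omega/\rho$ and then independent signs $z_i$ with means $\varphi_i(x)$. By Lemma 3(ii), $\pi$ is a mixture of product distributions in which every sign has mean at least $\eta$.

In particular $2^m\pi(\mathbf 1)\ge(1+\eta)^m\ge e^{\eta m/2}$. Taking $K=H$ in (7) and using (6) gives $Z^u\ge e^{\eta^2m/16}\rho$.

For the other bound let $B=\{z:\sum_iz_i\ge\eta m/2\}$. Hoeffding's inequality gives

$$2^{-m}|B|\le e^{-\eta^2m/8},\qquad\pi(B^c)\le e^{-\eta^2m/8}.$$

By the first inequality and (6), at least half of the $2^m/|H|$ cosets miss $B$. By the second, one of those cosets has value at most $2e^{-\eta^2m/8}\rho$ in (7). By (6) this is at most $e^{-\eta^2m/16}\rho$. Since $m\ge c_1W$, the theorem follows after decreasing $c$. $\square$

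## 5. Lower bounds with all identities

The solutions of Section 4 need not satisfy the additional identities of $\mathcal P_r^+$ and $\mathcal P_r^{\rm all}$. We now use parity systems. The expansion property and the equivalence-class proof of positivity below come from Grigoriev [9] and Schoenebeck [14]. The new step is to satisfy (1) exactly on every face, including the prescribed values at all vertices. We do this by encoding signs with a function that vanishes at both ends of $[0,1]$ and truncating the expansion of $e^h$ in hyperbolic functions.

Given three-element sets $T_1,\dots,T_M\subseteq\{1,\dots,m\}$ and $Y\subseteq\{1,\dots,M\}$, let $\partial Y$ be the set of indices that lie in an odd number of the $T_a$ with $a\in Y$. The following fact is standard.

**Lemma 5.** *There is an absolute constant $\eta_0\in(0,1)$ such that for every $m\ge3$ there are $M=4m$ triples, with each index in at most $1000$ of them, for which*
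$$|\partial Y|\ge|Y|/2\quad\text{whenever }|Y|\le\eta_0m.\tag{8}$$

**Proof.** Choose $8m$ triples independently and uniformly. For $y\le m/2$, the probability that some $y$ of them cover at most $v=\lfloor7y/4\rfloor$ indices is at most

$$\binom{8m}{y}\binom mv\Big(\frac vm\Big)^{3y}\le\big(C_0(y/m)^{1/4}\big)^y,$$

with $C_0$ absolute. For small $\eta_0$, the sum over $1\le y\le\eta_0m$ is below $1/4$. If $y$ triples cover more than $7y/4$ indices, then at least $2(7y/4)-3y=y/2$ indices are covered exactly once. This gives (8).

Delete every triple containing an index that lies in more than $1000$ triples. Each index of a given triple lies in fewer than $24$ other triples on average, so that triple is deleted with probability at most $0.072$. The probability that more than half are deleted is at most $0.144$. For some outcome, therefore, (8) holds and we can keep $4m$ triples. $\square$

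Fix these triples and put

$$s(t)=t(1-t)(2t-1),\qquad s_a(x)=\prod_{i\in T_a}s(x_i).$$

For $\beta>0$ and $b\in\{\pm1\}^M$, define

$$h_b=\beta\sum_{a}b_as_a,\qquad\rho(b)=\int_{[0,1]^m}e^{h_b},\qquad\rho_*=\int_{[0,1]^m}\prod_a\cosh(\beta s_a).$$

Then $\deg h_b\le9$. Since $\|s\|=6$, we have $\lambda(h_b)\le216000\,\beta$.

**Lemma 6.** *If $42r\le\eta_0m$, then for every $\beta$ and $b$, the relaxation $\mathcal P_r^{\rm all}$ for $h_b$ has a feasible solution of value $\rho_*$.*

**Proof.** Let $\xi_a=\beta b_as_a$ and $K=21r$. Define

$$w_Y=\prod_{a\in Y}\sinh\xi_a\prod_{a\notin Y}\cosh\xi_a,\qquad f=\sum_{|Y|\le K}w_Y,\qquad L_F(p)=\int_Fpf.$$

Without the restriction on $|Y|$, the sum would equal $e^{h_b}$.

Write $x_i=(1+\sigma_it_i)/2$ with $\sigma_i=\pm1$ and $t_i\in[0,1]$. Under Lebesgue measure on a face, the free $\sigma_i$ and $t_i$ are independent and uniform. We have $s(x_i)=\sigma_it_i(1-t_i^2)/4$, and so

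$$w_Y=w_\varnothing\,\theta^Y\sigma^{\partial Y},\qquad\theta_a=b_a\tanh(\beta|s_a|).\tag{9}$$

Here $w_\varnothing\ge1$ and the $\theta_a$ depend only on $t$. On a face, $w_Y$ vanishes identically if a triple of $Y$ contains a fixed index. Otherwise all indices of $\partial Y$ are free, and we may average over their signs. In both cases,

$$\int_Fq\,w_Y=0\quad\text{for every polynomial }q\text{ with }\deg q<|\partial Y|.\tag{10}$$

*Vertices and objective.* At a vertex all $\xi_a$ vanish, so $f=1=e^{h_b}$. By (8) and (10), $L_\Omega(1)=\int w_\varnothing=\rho_*$.

*The identities.* By the fundamental theorem of calculus, the difference between the two sides of (1) is $\int_Fp\,(f\partial_ih_b-\partial_if)$. Differentiation exchanges $\sinh$ and $\cosh$, so $\partial_iw_Y=\sum_a(\partial_i\xi_a)w_{Y\triangle\{a\}}$. Hence

$$\partial_if-f\partial_ih_b=\sum_a\partial_i\xi_a\Big(\sum_{|Y|=K+1,\ a\in Y}w_Y-\sum_{|Y|=K,\ a\notin Y}w_Y\Big).$$

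Each $Y$ on the right has $|\partial Y|\ge K/2>2r+8$. If $\deg p\le2r$, then $\deg(p\,\partial_i\xi_a)\le2r+8$. Thus (1) follows from (10).

*Positivity.* Fix a face and fix $t$. A polynomial $q$ of degree at most $r$ becomes $\sum_Sq_S\sigma^S$, where $S$ ranges over sets of at most $r$ free indices. By (9), the average of $q^2f$ over the free signs is $w_\varnothing Q(\theta)$, where

$$Q(\theta)=\sum_{S,S'}q_Sq_{S'}\sum_{|Y|\le K,\ \partial Y=S\triangle S'}\theta^Y.$$

The factor $x_i(1-x_i)$ is nonnegative and depends only on $t$. So (2) follows if $Q\ge0$ on $[-1,1]^M$. Since $Q$ is affine in each $\theta_a$, we may assume $\theta\in\{\pm1\}^M$.

Write $S\sim S'$ if $S\triangle S'=\partial Y$ for some $Y$ with $|Y|\le K$. This $Y=Y(S,S')$ is unique: two choices would differ by a set of size at most $2K\le\eta_0m$ with empty boundary, which is empty by (8).

If $S\sim S'\sim S''$, then $Y(S,S')\triangle Y(S',S'')$ has size at most $2K$, and its boundary $S\triangle S''$ has size at most $2r$. By (8) its size is at most $4r$, so it equals $Y(S,S'')$. Hence $\sim$ is an equivalence relation. Choosing a representative $R$ of each class gives

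$$Q(\theta)=\sum_R\Big(\sum_{S\sim R}q_S\,\theta^{Y(S,R)}\Big)^2\ge0.\qquad\square$$

Feasible solutions can be multiplied. Suppose that $h$ is a sum of two polynomials in disjoint blocks of variables, with feasible solutions $L$ and $L'$. Set

$$L_{F\times F'}(x^\alpha x'^{\alpha'})=L_F(x^\alpha)\,L'_{F'}(x'^{\alpha'}).$$

The identities (1) hold block by block. The moment and localizing matrices are principal submatrices of Kronecker products of positive semidefinite matrices. So the product is feasible, and its value is the product of the two values.

**Theorem 4.** *Consider the relaxation $\mathcal P_r^{\rm all}$.*

(i) *There are absolute constants $\lambda_1,c>0$ such that for all large $n$ there is $h$, with $\deg h\le9$ and $\lambda(h)\le\lambda_1$, for which*
$$Z^l\le e^{-cn}\rho\quad\text{and}\quad Z^u\ge e^{cn}\rho\qquad\text{for all }1\le r\le cn.$$

(ii) *For every $\lambda>0$ there is $c>0$ such that, whenever $1\le r\le c\min\{n,\log(n/\varepsilon)\}$, the relaxation fails to be $\varepsilon$-accurate for some $h$ in $n$ variables with $\deg h\le9$ and $\lambda(h)\le\lambda$.*

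**Proof.** Let $\bar s=\max_{[0,1]}|s|<1$, and let $v>0$ be the length of $\{t\in[0,1]:|s(t)|^3\ge0.9\,\bar s^3\}$.

(i) Put $m=\lfloor n/2\rfloor$. We show that for a large absolute constant $\beta$ and a suitable $b$,

$$\rho(b)\le2^{-m}\rho_*,\qquad\rho(\mathbf 1)\ge2^m\rho_*.\tag{11}$$

Since $2^me^{-0.32M}<1$, Hoeffding's inequality gives a $b$ with $\sum_ab_a\sigma^{T_a}\le0.8M$ for all $\sigma\in\{\pm1\}^m$. The polynomial $h_b$ is multilinear in the numbers $s(x_i)\in[-\bar s,\bar s]$. Therefore

$$\rho(b)\le e^{0.8\beta\bar s^3M},\qquad\text{while}\qquad\rho_*\ge v^m2^{-M}e^{0.9\beta\bar s^3M}.$$

This proves the first inequality of (11) for large $\beta$.

For the second, take $b=\mathbf 1$, so that $\theta_a\in[0,1]$. Let $\nu$ be the probability measure on $t\in[0,1]^m$ with density $w_\varnothing/\rho_*$. We have $e^{h_{\mathbf 1}}=w_\varnothing\prod_a(1+\theta_a\sigma^{T_a})$. Keep only the contribution of $\sigma=\mathbf 1$, and use $1+\theta_a\ge2^{\theta_a}$ and Jensen's inequality. This gives

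$$\rho(\mathbf 1)/\rho_*\ge2^{-m}\,\mathbb E_\nu\prod_a(1+\theta_a)\ge2^{-m+\sum_a\mathbb E_\nu\theta_a}.$$

Choose $\delta>0$ so that $\{t\in[0,1]:|s(t)|\le\delta\}$ has length at most $1/12$. Given the other coordinates, the $\nu$-density of $t_i$ is a nondecreasing function of $|s(x_i)|$. Hence $\nu(|s(x_i)|\le\delta)\le1/12$. It follows that $\mathbb E_\nu\theta_a\ge\frac34\tanh(\beta\delta^3)\ge\frac12$ for large $\beta$. As $M=4m$, (11) follows.

Let $h$ be the sum of $h_b$ and $h_{\mathbf 1}$ on disjoint blocks of $m$ variables. Use the solution of Lemma 6 on one block, and the true measures on all other variables. By (11), the two choices of block give values at least $2^m\rho$ and at most $2^{-m}\rho$.

(ii) Take $\beta=\lambda/216000$, $b=\mathbf 1$ and $m=\lceil42r/\eta_0\rceil$. For small $c$ we have $m\le n$. By (9),

$$\rho(\mathbf 1)=\sum_{\partial Y=\varnothing}\int w_Y,$$

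and all these terms are nonnegative. The term $Y=\varnothing$ is $\rho_*$. Since $M>m$, linear dependence over $\mathbb F_2$ gives a nonempty $Y$ with $\partial Y=\varnothing$. Its term is at least $v^m\tanh(0.9\beta\bar s^3)^M$, while $\rho_*\le e^{\beta M}$. Thus $\rho(\mathbf 1)\ge(1+e^{-C_1m})\rho_*$ for some $C_1=C_1(\lambda)>0$.

Let $h$ be the sum of $\lfloor n/m\rfloor$ copies of $h_{\mathbf 1}$ on disjoint blocks. Use the solution of Lemma 6 on every block, and the true measures on any remaining variables. Then, for some $C_2=C_2(\lambda)$,

$$Z^l\le\rho\,(1+e^{-C_1m})^{-\lfloor n/m\rfloor}\le\rho\exp\big(-ne^{-C_2r}\big).$$

If $c<1/C_2$, the right-hand side is less than $e^{-\varepsilon}\rho$. $\square$

## 6. Examples

Let $G$ be a cubic graph on $n$ vertices in which every bisection cuts $\Omega(n)$ edges. Such graphs exist for all large even $n$ [4]. Let $A_G$ be its adjacency matrix, and consider the probability of $[0,1]^n$ under the centered normal law with precision matrix $I+A_G/24$. The eigenvalues of this matrix lie in $[7/8,9/8]$. Its exponent has $\lambda(h)=5/8$ and $\gamma(h)=1/8$, and $W=\Theta(n)$ for every numbering of the variables.

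By Theorems 1 and 3, $\mathcal P_r$ needs order $\Theta(n)$ to estimate this probability within any fixed factor, however the variables are numbered. Its largest moment matrix then has size $2^{\Omega(n)}$. By Theorem 2, $\mathcal P_r^+$ is $\varepsilon$-accurate at order $\log_2(n/\varepsilon)+O(1)$. The same conclusions hold with $1/24$ replaced by any smaller positive constant.

The numbering alone can make a similar difference. For $n/2$ independent copies of a fixed nondegenerate, correlated normal pair, $\mathcal P_r$ reaches fixed accuracy at order $O(\log n)$ if the members of each pair are consecutive. It needs order $\Theta(n)$ if all first members precede all second members.

Table 1 collects the worst-case consequences of Theorems 1–4. For its first row, apply Theorem 3 to $h=\lambda\sum_{i\le m}x_ix_{m+i}$ with $m=\lfloor n/2\rfloor$.

**Table 1.** Least order that is $\varepsilon$-accurate for all $h$ with $\deg h\le d$ and $\lambda(h)\le\lambda$, for fixed $\varepsilon$, $\lambda$ and $d\ge9$.

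| Relaxation | $0<\lambda\le2^{-d-1}$ | $\lambda\ge\lambda_1$ |
|---|---|---|
| $\mathcal P_r$ (also for $2\le d<9$) | $\Theta(n)$ | $\Theta(n)$ |
| $\mathcal P_r^+$ | $\Theta(\log n)$ | $\Theta(n)$ |
| $\mathcal P_r^{\rm all}$ | $\Theta(\log n)$ | $\Theta(n)$ |

In both regimes, the $n+1$ faces of $\mathcal P_r^+$ achieve the same worst-case order as all $3^n$ faces, up to a constant factor. The examples of Theorem 4 are not log-concave. We leave open whether $\mathcal P_r^+$ reaches fixed accuracy at logarithmic order for all normal laws whose precision matrices have bounded absolute row sums and whose means are bounded coordinatewise.

## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

[2] A. Barvinok, Computing Gaussian and exponential integrals in $\mathbb R^n$, arXiv:2606.23556, 2026.

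[3] D. Bertsimas, X.V. Doan, J. Lasserre, Approximating integrals of multivariate exponentials: A moment approach, Oper. Res. Lett. 36 (2008) 205–210.

[4] B. Bollobás, The isoperimetric number of random regular graphs, European J. Combin. 9 (1988) 241–244.

[5] M. Cho, X. Sun, Bootstrap, Markov chain Monte Carlo, and LP/SDP hierarchy for the lattice Ising model, arXiv:2309.01016, 2023.

[6] R. Dechter, Bucket elimination: A unifying framework for reasoning, Artificial Intelligence 113 (1999) 41–85.

[7] H. Fawzi, O. Fawzi, Convergence of linear programming hierarchies for Gibbs states of spin systems, arXiv:2506.06125, 2025.

[8] D. Gamarnik, D. Smedira, Integrating high-dimensional functions deterministically, arXiv:2402.08232, 2024.

[9] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

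[11] R.B. Israel, High-temperature analyticity in classical lattice systems, Comm. Math. Phys. 50 (1976) 245–257.

[12] J.B. Lasserre, Computing Gaussian & exponential measures of semi-algebraic sets, Adv. Appl. Math. 91 (2017) 137–163.

[13] C. Schlosser, M. Tacchi, A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436, 2024.

[14] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, in: Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 593–602.

[15] M. Tacchi, J.B. Lasserre, D. Henrion, Stokes, Gibbs, and volume computation of semi-algebraic sets, Discrete Comput. Geom. 69 (2023) 260–283.
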